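# Counting Close Pairs: Optimal Distribution Estimation under Metric Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a distribution on a metric space, in Wasserstein distance, when each of $n$ users protects their sample with $\varepsilon$-metric local privacy. In the plane this notion is called geo-indistinguishability. To our knowledge, the optimal error was not known even for the unit square.

In the high privacy regime, we determine the minimax error up to absolute constants on *every* compact metric space. Accuracy $\alpha$ takes about $N^2/(\varepsilon^2\alpha^2)$ users, where $N$ is the packing number at scale $\alpha$. For general $\varepsilon$, the cost of privacy is governed by the number of pairs of packing points within distance $1/\varepsilon$. This is tight up to constants on doubling spaces, and up to a polylogarithmic change in $\varepsilon$ on all compact spaces.

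Our schemes use one short message per user and no shared randomness. Our lower bounds allow full interaction. On the square with fixed $\varepsilon$, an efficient scheme attains the optimal error $n^{-1/6}$, while every estimator based on the planar Laplace mechanism has error $\Omega(n^{-1/8})$.

## 1 Introduction

Much sensitive data, such as locations and feature vectors, comes with a distance. *Metric privacy* [9] requires two inputs to be harder to distinguish the closer they are. Its planar version, geo-indistinguishability [5], is a standard notion of location privacy.

A server that collects such data usually wants to learn about the population. The natural loss is the Wasserstein distance, since an estimate that is accurate in this distance gives the risks of all models with Lipschitz losses at once. Alvim et al. [4] studied this combination of privacy and loss, and compared mechanisms experimentally. We ask what the best mechanism achieves.

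**1. Utility.** What is the smallest error achievable with $n$ users?

For ordinary local privacy on a finite alphabet, the answer depends on the domain only through its size [11]. A metric space can look different at every location and every scale.

**2. Geometry.** Which features of the space determine the error?

Adding Laplace noise is cheap and needs no coordination. A replacement should keep these advantages.

**3. Efficiency.** Does optimal accuracy require interaction, long messages, or heavy computation?

We answer the first two questions by counting close pairs in a packing, and show that one short message per user suffices. On Euclidean cubes we also give an efficient implementation.

### 1.1 Organization

Section 2 gives the model, earlier work and our results. Section 3 introduces a family of private schemes, which we specialize to high privacy in Section 4 and to general privacy in Section 5. Section 6 gives the efficient scheme, and Section 7 proves the lower bounds.

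## 2 Preliminaries

Let $(\mathcal X,\rho)$ be a compact metric space. Balls $B(x,r)$ are closed. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless a subscript indicates otherwise. We write $\omega(g)=\int g\,d\omega$.

**Metric local privacy.** A channel $Q$ is *$\varepsilon$-private* if, for all inputs $x,x'$ and events $A$,
$$Q(A|x)\le e^{\varepsilon\rho(x,x')}Q(A|x'). \tag{1}$$

**Symmetry and interaction.** In a *symmetric scheme*, each user independently sends one message through the same channel. All our upper bounds use such schemes.

In a general *protocol*, users may speak repeatedly and use shared randomness. The whole transcript $\tau$ must satisfy (1) in each user's input. As usual, $\tau$ has a density $\prod_iQ_i(\tau|x_i)$ with respect to an input-independent measure. Wherever this density is positive, privacy gives $Q_i(\tau|x)\le e^{\varepsilon\rho(x,x')}Q_i(\tau|x')$.

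**Distribution estimation.** Let $\mathcal L$ be the set of $1$-Lipschitz functions. For signed measures of equal total mass, let
$$W(\mu,\nu)=\sup_{g\in\mathcal L}|\mu(g)-\nu(g)|.$$
The users hold independent samples from an unknown distribution $\mu$. Define
$$R(n,\varepsilon)=\inf\,\sup_\mu\mathbb E\,W(\hat\mu,\mu),\qquad E_n=\sup_\mu\mathbb E\,W(\mu_n,\mu).$$
The infimum is over all $\varepsilon$-private protocols and probability-valued estimators, and $\mu_n$ is the non-private empirical measure.

If $\mathcal X$ has $m\ge2$ points at pairwise distances at least $r$, then
$$E_n\gtrsim r\min\{1,\sqrt{m/n}\}. \tag{2}$$
To see this, take $\mu$ uniform on these points. Then $W\ge r\cdot\mathrm{TV}$, and a $\mathrm{Bin}(n,1/m)$ variable has mean absolute deviation $\gtrsim\min\{n/m,\sqrt{n/m}\}$.

**Packings and close pairs.** A set is *$h$-separated* if its pairwise distances exceed $h$. An *$h$-net* is a maximal such set, so every point is within $h$ of it.

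Let $N(h)$ be the largest size of an $h$-separated set. Let $M_U(r)$ be the number of ordered pairs of distinct points of $U$ at distance at most $r$. Let $M(h,r)$ be the maximum of $M_U(r)$ over $h$-separated sets $U$. Define
$$\Psi_n(r)=\inf_{h>0}\Big\{h+r\sqrt{M(h,r)/n}\Big\}.$$

The space is *$\lambda$-doubling* if every ball is covered by $\lambda$ balls of half its radius. In that case, for $t\ge1$, a ball of radius $th$ contains $O_\lambda(t^{\log_2\lambda})$ points of any $h$-separated set.

### 2.1 The privatization mechanisms

**Laplace mechanism.** In $\mathbb R^d$, the user adds noise with density proportional to $e^{-\varepsilon\|z\|_2}$ [5].

**Exponential mechanism.** The user reports a point $u$ of an $h$-net with probability proportional to $e^{-\varepsilon\rho(x,u)/2}$ [21]. Then $\Pr[\rho(x,u)>h+t]\le N(h)e^{-\varepsilon t/2}$, so the empirical measure of the reports gives
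$$R(n,\varepsilon)\lesssim E_n+h+\log(2N(h))/\varepsilon. \tag{3}$$
On a doubling space, take $h=1/\varepsilon$ and sum the tail using polynomial growth. This gives
$$R(n,\varepsilon)\lesssim_\lambda E_n+1/\varepsilon. \tag{4}$$

### 2.2 Previous Results

For $k$ points at mutual distance one, (1) is ordinary local privacy. The sample complexity is then $\Theta(k^2/(\varepsilon^2\alpha^2))$ for $\varepsilon\le1$ [11]. Hadamard Response [2] attains it with logarithmic communication and fast decoding.

The closest earlier work is by Acharya et al. [1]. They consider a finite alphabet divided into blocks of sizes $k_i$, with privacy required only inside blocks. They show that the sample complexity in total variation is $\Theta(\sum_ik_i^2/(\varepsilon^2\alpha^2))$ at high privacy. Our pair count extends this sum of squares to spaces with no block structure and no smallest scale.

Other work on metric privacy optimizes the distortion of individual reports [8], answers counting queries [22], or studies iterative maximum likelihood estimation [13]. Estimation from Laplace reports is a deconvolution problem, with Wasserstein rate $n^{-1/5}$ on the line [10].

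Rates for Wasserstein and related losses are known under central privacy [7] and ordinary local privacy [20]. Those models do not give stronger protection to closer inputs.

### 2.3 Motivation and Our Results

The Laplace mechanism blurs the data at scale $1/\varepsilon$. It destroys much more information about finer scales than privacy requires, as Table 1 shows.

| Domain | No privacy | Laplace, any estimator | Optimal private error |
|---|---|---|---|
| $[0,1]$ | $n^{-1/2}$ | $\Omega(n^{-1/5})$ | $n^{-1/4}$ |
| $[0,1]^2$ | $\sqrt{\log n/n}$ | $\Omega(n^{-1/8})$ | $n^{-1/6}$ |
| $[0,1]^d$, $d\ge3$ | $n^{-1/d}$ | $\Omega(n^{-1/(3d+2)})$ | $n^{-1/(2d+2)}$ |

Table 1: Wasserstein error for fixed $d$ and $\varepsilon$. The non-private rates are the known orders of $E_n$ [3, 6]. The Laplace bounds are proved in Appendix B.

**Theorem 1.** *Every compact metric space satisfies $R(n,\varepsilon)\gtrsim E_n+\Psi_n(1/\varepsilon)$ for all $n$ and $\varepsilon$. Moreover:*

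*(a) If $\varepsilon\operatorname{diam}(\mathcal X)\le1$, then*
$$R(n,\varepsilon)\asymp\inf_{h>0}\Big\{h+\frac{N(h)-1}{\varepsilon\sqrt n}\Big\}.$$

*(b) If $\mathcal X$ is $\lambda$-doubling, then for every $\varepsilon>0$,*
$$R(n,\varepsilon)\asymp_\lambda E_n+\Psi_n(1/\varepsilon).$$

*(c) For all $\varepsilon,h>0$, with $r=C\log^3(2N(h))/\varepsilon$ and $C$ an absolute constant,*
$$R(n,\varepsilon)\lesssim E_n+h+r\sqrt{M(h,r)/n}.$$

Part (a) has no logarithmic loss and no dependence on dimension. Part (b) says that privacy adds about $M(\alpha,1/\varepsilon)/(\varepsilon^2\alpha^2)$ users to the non-private sample complexity.

Part (c) matches the lower bound only after a polylogarithmic change in $\varepsilon$. A logarithmic factor in $r$ is necessary (Section 7), and we do not determine its best exponent.

**Corollary 2.** *On the Euclidean cube $[0,1]^d$,*
$$R(n,\varepsilon)\asymp_d E_n+\min\Big\{1,\ \frac1\varepsilon,\ \big(n\varepsilon^2\max\{1,\varepsilon\}^d\big)^{-1/(2d+2)}\Big\}.$$

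The calculation is in Appendix A. We claim computational efficiency only for the cube.

## 3 A family of $\varepsilon$-private schemes

Let $\|f\|_\varepsilon=\max\{\|f\|_\infty,\operatorname{Lip}(f)/\varepsilon\}$. A user holding $x$ does the following.

1. Draw an index $z$ from an $(\varepsilon/2)$-private channel $P(\cdot|x)$ with finitely many outputs.
2. Draw $f$ from a distribution $\pi_z$ supported on finitely many functions with $\|f\|_\varepsilon\le1$.
3. Draw $b\in\{-1,1\}$ with mean $f(x)/4$, and send $(z,f,b)$, with $f$ given by its index.

The function $\log(1+bf/4)$ is $(\varepsilon/3)$-Lipschitz, so the scheme is $\varepsilon$-private.

To choose $\pi_z$ we use John's theorem [15], equivalently the Kiefer–Wolfowitz theorem [17].

> Every normed space $V$ of dimension $k\ge1$ has an inner product with $\langle v,v\rangle\le k\|v\|^2$, and a distribution on at most $k(k+1)/2$ vectors with $\|f\|=1$, such that $\mathbb E[\langle f,v\rangle f]=v$ for all $v\in V$.

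Given a $k_z$-dimensional space $V_z$ of Lipschitz functions, let $\pi_z$ be this distribution for the norm $\|\cdot\|_\varepsilon$. If $k_z=0$, use $f=0$. For $v\in V_z$, define
$$\hat L_z(v)=\frac4n\sum_{i=1}^n\mathbb I\{z_i=z\}\,b_i\langle f_i,v\rangle .$$

**Lemma 3.** *Let $q_z=\Pr[z_1=z]$. Then $\mathbb E\hat L_z(v)=\int P(z|x)v(x)\,d\mu(x)$, and*
$$\mathbb E\sup_{v\in V_z,\ \|v\|_\varepsilon\le1}|\hat L_z(v)-\mathbb E\hat L_z(v)|\le4k_z\sqrt{q_z/n}.$$

*Proof.* Given $x$ and $z$, we have $\mathbb E[4b\langle f,v\rangle]=\mathbb E[f(x)\langle f,v\rangle]=v(x)$. Write $\hat L_z(v)=\langle\xi,v\rangle$. By independence, the squared Euclidean norm of $\xi-\mathbb E\xi$ has expectation at most $16q_zk_z/n$. Since $\langle v,v\rangle\le k_z$ on the unit ball, Cauchy–Schwarz finishes the proof. □

The next lemma controls the coarse scales.

**Lemma 4.** *Fix $u_0\in\mathcal X$. For i.i.d. pairs $(Y_i,\xi_i)\in\mathcal X\times[-1,1]$,*
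$$\mathbb E\sup_{g\in\mathcal L,\ g(u_0)=0}\Big|\frac1n\sum_i\xi_ig(Y_i)-\mathbb E\,\xi_1g(Y_1)\Big|\lesssim E_n.$$

*Proof.* Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [18] bound the left side by $2\,\mathbb E\sup_g|\frac1n\sum_i\sigma_ig(Y_i)|$. Centering $g(Y_i)$ and desymmetrizing bounds this by $4E_n+2\operatorname{diam}(\mathcal X)/\sqrt n$. Now apply (2) with $m=2$. □

**Projection.** Each of our estimators first produces a signed measure $\hat\omega$ of mass one on a finite set. Its mean $\nu$ is a probability measure. We output a probability measure $\hat\mu$ on the same set that is closest to $\hat\omega$ in $W$. Then
$$W(\hat\mu,\mu)\le2W(\hat\omega,\nu)+W(\nu,\mu). \tag{5}$$

## 4 Optimal scheme for the high privacy regime

Fix an $h$-net $U$ of size $N$. If $N=1$, a point mass has error at most $h$. We therefore assume $N\ge2$ here and in Section 5. Write $U(x,r)=U\cap B(x,r)$.

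Rounding to the nearest net point is discontinuous, so it cannot be used with (1). Smooth rounding increases Lipschitz constants by a factor that can grow with the dimension. The next lemma confines large increases to subspaces of small dimension, where Lemma 3 makes them cheap.

**Lemma 5.** *Let $J=\lfloor\log_2N\rfloor$. There are linear operators $T_t$, for $t=1,2,4,\dots,2^J$, such that $T_tg(x)$ is the mean of $g$ under a distribution on $U$ depending only on $t$ and $x$. For every $g\in\mathcal L$:*

1. *$T_1g(x)$ uses only points within $48h$ of $x$, and $\operatorname{Lip}(T_1g)\lesssim\Lambda:=1+\log\max_x|U(x,8h)|$.*
2. *$T_{2^J}g\equiv g(u_0)$ for a fixed $u_0\in U$.*
3. *For $0\le j<J$, the operator $D_j=T_{2^j}-T_{2^{j+1}}$ has rank at most $2N/2^j$, and $\operatorname{Lip}(D_jg)\le800(j+1)$.*

**Privatization scheme.** Use the scheme of Section 3 with index $j\in\{0,\dots,J-1\}$. Draw $j$ independently of $x$, with probability $q_j\propto2^{-j}$, so that $q_j\ge2^{-j-1}$. Let $V_j$ be the range of $D_j$.

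**Estimation.** Set
$$\hat\omega(g)=g(u_0)+\sum_{j<J}\hat L_j(D_jg)/q_j .$$
This is linear in $g|_U$ and equals one on $g\equiv1$. It is therefore a signed measure of mass one on $U$.

**Theorem 6.** *If $\varepsilon\operatorname{diam}(\mathcal X)\le1$, this scheme uses $O(\log N)$ bits per user and has expected error $O(h+N/(\varepsilon\sqrt n))$.*

*Proof.* There are $O(\sum_j(N/2^j)^2)=O(N^2)$ possible messages.

By Lemma 3 and telescoping, the mean of $\hat\omega$ is the probability measure $\nu(g)=\mu(T_1g)$. It satisfies $W(\nu,\mu)\le48h$.

For $g\in\mathcal L$, the function $D_jg$ is a difference of two averages of $g$. So $\|D_jg\|_\infty\le\operatorname{diam}(\mathcal X)\le1/\varepsilon$, and $\|D_jg\|_\varepsilon\le800(j+1)/\varepsilon$. Lemma 3 gives
$$\mathbb E\,W(\hat\omega,\nu)\le\sum_{j<J}\frac{800(j+1)}{\varepsilon}\cdot\frac{8N2^{-j}}{\sqrt{nq_j}}\lesssim\frac N{\varepsilon\sqrt n}\sum_{j\ge0}(j+1)2^{-j/2}.$$
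The series converges, and (5) completes the proof. □

Since $N\le2(N(h)-1)$, this proves the upper bound in Theorem 1(a).

### 4.1 Proof of Lemma 5

We combine two devices from metric embeddings: averaging over a random radius [14], and indexing scales by the number of points in a ball [23]. We arrange that consecutive operators agree *exactly* in crowded regions, where each may have a large Lipschitz constant.

**Radii and anchors.** Define
$$s_t(x)=\min\{r\ge16h:\ |U(x,r)|\ge t\}.$$
This function is $1$-Lipschitz, and $s_1\equiv16h$.

Order $U$ by increasing $s_t(u)$. Break ties by decreasing $|U(u,16h)|$, and then by a fixed order. Scan the points in this order.

- If $U(u,s_t(u))$ is disjoint from the corresponding sets of all earlier anchors, make $u$ an *anchor* and set $a_t(u)=u$.
- Otherwise, let $a_t(u)$ be the earliest anchor whose set it meets.

There are at most $N/t$ anchors, and $\rho(u,a_t(u))\le2s_t(u)$.

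The points with $|U(u,16h)|\ge2t$ form the same initial segment of the orders for $t$ and $2t$, and have radius $16h$ in both. Hence
$$|U(u,16h)|\ge2t\quad\Longrightarrow\quad a_t(u)=a_{2t}(u). \tag{6}$$

**The operators.** Draw $\theta$ uniformly from $[1/8,1/4]$. Then draw $u$ uniformly from the nonempty set $U(x,\theta s_t(x))$. Define
$$T_tg(x)=\mathbb E\,g(a_t(u)).$$
With $s=s_t(x)$, we have $\rho(x,a_t(u))\le s/4+2(5s/4)\le3s$. This proves the first claim of part 1. The anchor count proves part 2 and the rank bound in part 3.

**A local Lipschitz bound.** Let $m=|U(x,s/2)|$. We claim that, for every $y\in\mathcal X$ and $\delta=\rho(x,y)$,
$$|T_tg(x)-T_tg(y)|\le224(1+\log m)\,\delta. \tag{7}$$

If $\delta>s/32$, compare $T_tg$ with $g$ at both points. The left side is at most $3s+\delta+3(s+\delta)\le196\delta$.

Suppose $\delta\le s/32$. For each $\theta$, both $U(x,\theta s)$ and $U(y,\theta s_t(y))$ contain $U(x,\theta s-2\delta)$ and are contained in $U(x,\theta s+2\delta)$. The radii $\theta s\pm2\delta$ lie in $[s/16,s/2]$, and $s/16\ge h$. On this interval, $\ell(r)=\log|U(x,r)|$ is nondecreasing with values in $[0,\log m]$.

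The two uniform distributions therefore have total variation distance at most
$$1-\frac{|U(x,\theta s-2\delta)|}{|U(x,\theta s+2\delta)|}\le\ell(\theta s+2\delta)-\ell(\theta s-2\delta).$$
The average of the right side over $\theta$ is at most $8(4\delta/s)\log m$. For $u\in U(x,s/2)$ we have $\rho(x,a_t(u))\le7s/2$, so all the values $g(a_t(u))$ involved lie in an interval of length $7s$. Multiplying these two bounds proves (7). The case $t=1$ completes part 1.

**Differences.** Let $t=2^j$. Call $x$ *crowded* if $|U(x,8h)|\ge2t$.

If $x$ is crowded, then $s_t(x)=s_{2t}(x)=16h$, and (6) applies to every $u\in U(x,4h)$. Thus $D_jg(x)=0$.

If $x$ is not crowded, then $|U(x,s_{t'}(x)/2)|<2t$ for both $t'\in\{t,2t\}$. This is the definition when $s_{t'}(x)=16h$, and follows from the minimality of $s_{t'}(x)$ otherwise. By (7), for every $y$,
$$|D_jg(x)-D_jg(y)|\le448(1+\log 2t)\,\rho(x,y)\le800(j+1)\,\rho(x,y).$$
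In any pair of points, either both are crowded or this bound applies. This proves part 3. □

## 5 General privacy regimes

When the diameter exceeds $1/\varepsilon$, a user can also reveal a rough location. The final bit then only has to describe that neighborhood.

**Privatization scheme.** Choose nonempty *cores* $C_z\subseteq U$ with representatives $y_z\in C_z$. Let
$$P(z|x)\propto e^{-\varepsilon\rho(x,C_z)/4}.$$
This channel is $(\varepsilon/2)$-private. We require two conditions, for some $s\ge\max\{h,1/\varepsilon\}$.

> **C1.** For every $x$, the cores within distance $s$ of $x$ have total probability at least $1/2$ under $P(\cdot|x)$.
>
> **C2.** The sets $U_z=\{u\in U:\rho(u,C_z)\le50s\}$ have diameter at most $\Delta$, and each point lies in at most $K$ of them.

Define
$$\chi_z(x)=\min\{1,(2-\rho(x,C_z)/s)_+\},\qquad S(x)=\sum_zP(z|x)\chi_z(x),$$
$$\zeta_z=\chi_z/S,\qquad A_zg=\zeta_z\cdot\big(T_1g-g(y_z)\big).$$
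Since $\sum_zP(z|x)\zeta_z(x)=1$, we have
$$T_1g(x)=\sum_zP(z|x)\big[g(y_z)\zeta_z(x)+A_zg(x)\big]. \tag{8}$$

Use the scheme of Section 3 with index $(z,e)$, where $e$ is an independent fair bit. Let $V_{z,0}$ be the span of $\zeta_z$, and let $V_{z,1}$ be the range of $A_z$.

**Estimation.** Set $\hat\omega(1)=1$. For $g$ with $g(u_0)=0$, set
$$\hat\omega(g)=2\sum_zg(y_z)\hat L_{z,0}(\zeta_z)+2\sum_z\hat L_{z,1}(A_zg). \tag{9}$$

### 5.1 Performance

**Theorem 7.** *Under **C1** and **C2**, the expected error is*
$$O\Big(E_n+h+(\Delta+\Lambda/\varepsilon)\sqrt{K\,M_U(\Delta)/n}\Big).$$

*Proof.* By (8) and Lemma 3, the mean of $\hat\omega$ is again $\nu(g)=\mu(T_1g)$, which is within $48h$ of $\mu$.

Privacy gives $\|P(\cdot|x)-P(\cdot|y)\|_1\le\varepsilon\rho(x,y)$, and each $\chi_z$ is $\varepsilon$-Lipschitz. So $S$ is $2\varepsilon$-Lipschitz. Also $S\ge1/2$ by **C1**. Hence $\|\zeta_z\|_\varepsilon\le10$.

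The first sum in (9) thus has the form $\frac1n\sum_i\xi_ig(y_{z_i})$ with $|\xi_i|\le80$. By Lemma 4 it contributes $O(E_n)$.

For the second sum, let $g\in\mathcal L$ and $F=T_1g-g(y_z)$. If $\chi_z(x)>0$, then $T_1g(x)$ uses only points of $U_z$. This has two consequences.

First, $A_zg$ depends only on $g|_{U_z}$ modulo constants. So $k_z:=\dim V_{z,1}\le|U_z|-1$, and $\sum_zk_z^2\le K\,M_U(\Delta)$.

Second, $|F(x)|\le\Delta$ for such $x$. For any $y$, it follows that
$$|A_zg(x)-A_zg(y)|\le|\zeta_z(x)-\zeta_z(y)|\,|F(x)|+\zeta_z(y)|F(x)-F(y)|\lesssim(\varepsilon\Delta+\Lambda)\rho(x,y).$$
Since $A_zg$ vanishes where $\chi_z$ does, $\|A_zg\|_\varepsilon\lesssim\Delta+\Lambda/\varepsilon$.

By Lemma 3, the second sum contributes at most a constant times
$$(\Delta+\Lambda/\varepsilon)\sum_zk_z\sqrt{q_{z,1}/n}\le(\Delta+\Lambda/\varepsilon)\sqrt{K\,M_U(\Delta)/n}.$$
Apply (5). □

**Proof of Theorem 1(c).** Let $L=\log(2N)$. If $h>L/\varepsilon$, the argument for (3), applied to $U$, gives error $O(E_n+h)$.

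Otherwise put $s=5L/\varepsilon$. Any partition of $U$ into cores then satisfies **C1**. Indeed, the cores farther than $s$ have total weight at most $Ne^{-\varepsilon s/4}\le e^{-\varepsilon h/4}$, which is at most the weight of the nearest core.

We obtain **C2** by the ball-growing argument for network decompositions [19]. Let $a=100s$, and work in phases. At the start of a phase, all unassigned points are available. Repeat the following until none is available.

1. Pick an available point $u$.
2. Find the least integer $i\ge0$ such that $B(u,(i+1)a)$ has at most twice as many available points as $B(u,ia)$.
3. Make the available points of the smaller ball a core. Make the larger ball unavailable for this phase.

We always have $i\le\log_2N$. Each phase assigns at least half of the remaining points. Cores from one phase are more than $a$ apart, so their sets $U_z$ are disjoint.

Thus $K\lesssim L$, $\Delta\lesssim L^2/\varepsilon$ and $\Lambda\lesssim L$. Theorem 7 gives the claim. □

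**Proof of the upper bound in Theorem 1(b).** We show that, for every $h$,
$$R(n,\varepsilon)\lesssim_\lambda E_n+h+\varepsilon^{-1}\sqrt{M(h,1/\varepsilon)/n}.$$
For $h>1/\varepsilon$ this follows from (4).

For $h\le1/\varepsilon$, take the cores to be the single points of a $(1/\varepsilon)$-net of $U$. Every $x$ is within $2/\varepsilon$ of a core. Polynomial growth gives **C1** and **C2** with $s,\Delta=O_\lambda(1/\varepsilon)$ and $K,\Lambda=O_\lambda(1)$.

It remains to bound $M_U(\Delta)$. Partition $U$ by the nearest point of a $1/(2\varepsilon)$-net of $U$. This gives cells of sizes $n_1,\dots,n_m$, each of diameter at most $1/\varepsilon$. If $m=1$, then $M_U(\Delta)\le M(h,1/\varepsilon)$ and we are done.

Otherwise, each cell is within $\Delta$ of $O_\lambda(1)$ cells, so
$$M_U(\Delta)\lesssim_\lambda\sum_in_i^2\le2M(h,1/\varepsilon)+m.$$
If $m\le n$, the extra error $\varepsilon^{-1}\sqrt{m/n}$ is $O(E_n)$ by (2). If $m>n$, then $E_n\gtrsim1/\varepsilon$ by (2), and (4) already suffices. □

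## 6 Computational complexity and Hadamard matrices

On the cube we can replace John's theorem by an explicit construction. We use a technique of Acharya, Sun and Zhang [2]: encode within blocks using Hadamard matrices, and decode with the fast Walsh–Hadamard transform. We apply it to continuous basis functions at many scales. Constants in this section depend on $d$.

**Theorem 8.** *A symmetric scheme with $\log_2n+O(1)$ bits per user attains the rate of Corollary 2. The server computes a signed measure with this error in time $O(n\log n)$. Projecting it to a probability measure is a linear program of polynomial size.*

*Proof.* If $\varepsilon<n^{-1/2}$, a constant estimate suffices. If $\varepsilon>n^{1/d}$, replace $\varepsilon$ by $n^{1/d}$. This does not change the rate, since $E_n\gtrsim n^{-1/d}$. We may therefore assume that
$$h:=\big(n\varepsilon^2\max\{1,\varepsilon\}^d\big)^{-1/(2d+2)}\in\big[n^{-1/d},\ \min\{1,1/\varepsilon\}\big].$$
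Let $j_0=\max\{0,\lceil\log_2\varepsilon\rceil\}$ and $J=\lceil\log_2(1/h)\rceil\ge j_0$.

**Basis.** Let $G_j=2^{-j}\mathbb Z^d\cap[0,1]^d$. Define
$$\psi_{j,u}(x)=\prod_{l=1}^d(1-2^j|x_l-u_l|)_+,\qquad I_jg=\sum_{u\in G_j}g(u)\psi_{j,u}.$$
For $g\in\mathcal L$, we have $\|g-I_jg\|_\infty\le\sqrt d\,2^{-j}$. The interpolation spaces are nested, so
$$I_Jg=\sum_{z\in G_{j_0}}g(z)\psi_{j_0,z}+\sum_{j=j_0+1}^J\sum_{u\in G_j}\gamma_{j,u}\psi_{j,u}, \tag{10}$$
where $\gamma_{j,u}=g(u)-I_{j-1}g(u)=O(2^{-j})$.

For $j\ge j_0$, assign each $u\in G_j$ to a nearest point $z(u)\in G_{j_0}$. Each resulting block has $O(2^{(j-j_0)d})$ points. Give them distinct columns of the smallest Sylvester–Hadamard matrix $H$ that has enough columns.

**Privatization.** Draw $z\in G_{j_0}$ with $P(z|x)\propto e^{-\varepsilon\|x-z\|_1/(4\sqrt d)}$, which is $(\varepsilon/2)$-private. Independently draw a level $j\in\{j_0,\dots,J\}$ with probabilities satisfying $p_{j_0}\ge1/2$ and $p_j\ge2^{j-J-2}$. Draw a uniform row $a$ of the matrix for that block. Send these choices and the bit of Section 3 for
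$$f(x)=\frac{\eta_j}{P(z|x)}\sum_{u\in G_j:\ z(u)=z}H_{a,u}\psi_{j,u}(x),\qquad\eta_j=c\,\varepsilon2^{-j}.$$

The sum is bounded by one and is $O(2^j)$-Lipschitz. It is supported within $O(2^{-j_0})$ of $z$. On that set $P(z|x)\gtrsim1$, because $\varepsilon2^{-j_0}\le1$, and either $j_0=0$ or $\varepsilon2^{-j_0}>1/2$. So $1/P(z|\cdot)$ is bounded and $O(\varepsilon)$-Lipschitz there. A small enough $c$ gives $\|f\|_\varepsilon\le1$, and the scheme is private.

**Estimation.** Let
$$\hat\psi_{j,u}=\frac4{np_j\eta_j}\sum_i\mathbb I\{z_i=z(u),\ j_i=j\}\,b_iH_{a_i,u}.$$
The columns of $H$ are orthogonal, so this is unbiased for $\mu(\psi_{j,u})$. Its variance is at most $16q_{z(u)}/(np_j\eta_j^2)$, where $q_z=\Pr[z_1=z]$.

For $g(0)=0$, define $\hat\omega(g)$ by substituting these estimates into (10), and set $\hat\omega(1)=1$. The mean is the probability measure $g\mapsto\mu(I_Jg)$, which is within $O(h)$ of $\mu$.

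The levels above $j_0$ contribute expected error at most a constant times
$$\sum_{j>j_0}\sum_z\frac{2^{(j-j_0)d}\,2^{-j}}{\eta_j}\sqrt{\frac{q_z}{np_j}}\lesssim\frac{2^{-j_0d/2}}{\varepsilon\sqrt n}\sum_{j\le J}2^{jd}\,2^{(J-j)/2}\lesssim\frac{2^{Jd-j_0d/2}}{\varepsilon\sqrt n}\lesssim h.$$
If $\varepsilon\le1$, level $j_0$ has $2^d$ terms and contributes $O(1/(\varepsilon\sqrt n))=O(h)$. If $\varepsilon>1$, then $p_{j_0}\eta_{j_0}\asymp1$, and Lemma 4 bounds its contribution by $O(E_n)$.

There are $O(2^{Jd})=O(n)$ possible messages. The server counts them, applies one fast transform per block, and expands (10). This takes $O(n\log n)$ time. □

## 7 Lower bounds

**Theorem 9.** *For every compact space, $R(n,\varepsilon)\ge E_n/4$. Also, for all $h,r>0$,*
$$R(n,\varepsilon)\ge\frac1{16}\min\Big\{h,\ \frac{e^{-2\varepsilon r}}{4\varepsilon}\sqrt{\frac{M(h,r)}n}\Big\}. \tag{11}$$

Take $r=1/\varepsilon$ and $h=\Psi_n(r)/2$, when this is positive. The definition of $\Psi_n$ gives $r\sqrt{M(h,r)/n}\ge h$, so $R(n,\varepsilon)\gtrsim\Psi_n(1/\varepsilon)$. At high privacy, $M(h,1/\varepsilon)=N(h)(N(h)-1)$. Theorem 9 therefore gives all the lower bounds in Theorem 1.

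Lower bounds under full interaction are known for ordinary local privacy [12, 16]. We need a version that accounts for both the length of a perturbation and the mass surrounding it.

**Lemma 10.** *Let $\mu$ and $\mu'=\mu\pm\beta(\delta_u-\delta_v)$ be finitely supported distributions, with $\rho(u,v)\le r$ and $\mu(B(u,r))>0$. The transcript laws of any $\varepsilon$-private protocol satisfy*
$$1+\chi^2(\mathbb P_{\mu'}\|\mathbb P_\mu)\le(1+\kappa)^n,\qquad\kappa=\frac{\beta^2\varepsilon^2\rho(u,v)^2e^{3\varepsilon r}}{\mu(B(u,r))}.$$

*Proof.* Fix a transcript of positive density, and write $Q_i=Q_i(\tau|\cdot)$. Privacy gives
$$|Q_i(u)-Q_i(v)|\le\varepsilon\rho(u,v)e^{\varepsilon r}Q_i(u),\qquad\mu(Q_i)\ge e^{-\varepsilon r}\mu(B(u,r))\,Q_i(u).$$
With $\omega=2\mu'-\mu+\kappa\delta_u$, it follows that
$$\frac{\mu'(Q_i)^2}{\mu(Q_i)}=2\mu'(Q_i)-\mu(Q_i)+\frac{\beta^2(Q_i(u)-Q_i(v))^2}{\mu(Q_i)}\le\omega(Q_i).$$
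Multiply over $i$ and integrate over $\tau$. For each fixed input, $\prod_iQ_i(\tau|x_i)$ integrates to one. By multilinearity, $\prod_i\omega(Q_i)$ integrates to $\omega(\mathcal X)^n=(1+\kappa)^n$. □

**Proof of Theorem 9.** We begin with the bound $E_n/4$. Draw $Y_1,\dots,Y_{2n}$ independently from any $\mu$, and let the unknown distribution be their empirical measure $\nu$. The users' samples involve at most $n$ of the indices. Resample the remaining $Y_i$ to obtain $\nu'$.

The measures $\nu$ and $\nu'$ have the same joint law with the data. The triangle inequality and Jensen's inequality give
$$2\,\mathbb E\,W(\hat\mu,\nu)\ge\mathbb E\,W(\nu,\nu')\ge\tfrac12\,\mathbb E\,W(\mu_n,\mu).$$

We prove (11) by Assouad's method. Let $U$ be an $h$-separated set with $M_U(r)=M:=M(h,r)$. We may assume $M>0$.

*Background mass.* Write $u\sim v$ if $0<\rho(u,v)\le r$. Discard the isolated points of this graph, and let $d_u$ denote the degrees. Let $p$ be the distribution with $p(\{u\})=d_u/M$, and put $p_u=p(B(u,r))$. By Cauchy–Schwarz,
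$$\sum_u\sqrt{p_u}\ge\frac1{\sqrt M}\sum_u\sum_{v\sim u}\sqrt{d_v/d_u}\ge\sqrt M.$$
The last step pairs $(u,v)$ with $(v,u)$.

*Perturbations.* Let $v(u)$ be a nearest neighbor of $u$ in $U$, at distance $\ell_u\in(h,r]$. Color the points red or blue at random. Let $I$ be the set of red points $u$ for which $v(u)$ is blue. For some coloring,
$$Z:=\sum_{u\in I}\sqrt{p_u}\ge\sqrt M/4.$$
Let $w_u=\sqrt{p_u}/Z$, and let $t$ be the minimum appearing in (11). For $\sigma\in\{-1,1\}^I$, define the distribution
$$\mu_\sigma=\frac p2+\sum_{u\in I}\frac{w_u}4\Big[\Big(1+\frac{\sigma_ut}{\ell_u}\Big)\delta_u+\Big(1-\frac{\sigma_ut}{\ell_u}\Big)\delta_{v(u)}\Big].$$

Flipping $\sigma_u$ moves mass $w_ut/(2\ell_u)$ over distance $\ell_u$. Also $\mu_\sigma(B(u,r))\ge p_u/2$. Lemma 10 applies with
$$\kappa\le\frac{t^2\varepsilon^2e^{3\varepsilon r}}{2Z^2}\le\frac1{2n}.$$
So the two transcript laws have total variation distance at most $1/2$.

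*Separation.* The functions $\varphi_u=(\ell_u/2-\rho(\cdot,u))_+$ are positive on disjoint balls. If $x$ and $y$ lie in the balls of distinct points $u$ and $v$, then
$$\varphi_u(x)+\varphi_v(y)\le\rho(u,v)-\rho(x,u)-\rho(y,v)\le\rho(x,y).$$
So every signed sum of these functions is $1$-Lipschitz, and
$$W(\hat\mu,\mu_\sigma)\ge\sum_{u\in I}|\hat\mu(\varphi_u)-\mu_\sigma(\varphi_u)|. \tag{12}$$

By the coloring, $\mu_\sigma(\varphi_u)$ equals a constant plus $\sigma_uw_ut/8$. For uniform $\sigma$, the two-point testing bound shows that the $u$th term of (12) has expectation at least $(w_ut/8)(1-1/2)$. Summing over $u$ gives $t/16$. □

**A logarithm is necessary in Theorem 1(c).** Take $k$ points at mutual distance one, with $\varepsilon=(\log k)/8$ and $n=k^2$. Then (11) gives $R(n,\varepsilon)\gtrsim k^{-1/4}/\log k$, while $E_n\lesssim k^{-1/2}$. Also $M(h,r)=0$ for all $h$ when $r<1$. For large $k$, the bound in (c) therefore requires $r\ge1=(\log k)/(8\varepsilon)$.

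## A Proof of Corollary 2

Let $\bar r=\min\{r,1\}$. A volume bound gives $M(h,r)\lesssim_d\bar r^{\,d}h^{-2d}$ for all $h$. A grid of spacing $2h$ gives a matching lower bound when $h\le\bar r/4$. Finally, $M(h,r)=0$ when $h\ge\min\{r,\sqrt d\}$.

Balancing the two terms in the definition of $\Psi_n$ gives
$$\Psi_n(r)\asymp_d\min\big\{\bar r,\ (r^2\bar r^{\,d}/n)^{1/(2d+2)}\big\}.$$
Set $r=1/\varepsilon$ and apply Theorem 1(b). □

## B Performance of the Laplace mechanism

**Theorem 11.** *Fix $d$ and $\varepsilon$. Every estimator based on Laplace reports has worst-case error $\Omega(n^{-1/(3d+2)})$ on $[0,1]^d$.*

*Proof.* We use the usual vanishing-moment construction from deconvolution. Constants depend on $d$ and $\varepsilon$.

Let $m=d+2$, and divide the cube into cells of side $h$. In the middle of each cell $u$, place collinear points $x_{u,0},\dots,x_{u,m}$ with spacing $s=h/(2m)$. Let $\nu_u^+$ put mass $2^{1-m}\binom mi$ on $x_{u,i}$ for each even $i$. Let $\nu_u^-$ do the same for odd $i$. Set $\mu_\sigma=h^d\sum_u\nu_u^{\sigma_u}$.

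Flipping $\sigma_u$ changes the report density at $z$ by $2^{1-m}h^d$ times an $m$th finite difference of the noise density. Put $t=\|z-x_{u,0}\|_2$.

- For $t\le2h$, the finite difference is $O(h)$, since the noise density is Lipschitz.
- For $t>2h$, bounding the $m$th derivative shows that it is $O(h^m(1+t^{1-m})e^{-\varepsilon t})$.

The report density is $\gtrsim e^{-\varepsilon t}$. So the $\chi^2$ divergence for one report is at most a constant times
$$h^{2d}\Big(h^{d+2}+h^{2m}\int_{2h}^\infty(1+t^{2-2m})e^{-\varepsilon t}t^{d-1}\,dt\Big)\lesssim h^{3d+2}.$$

Choose $h\asymp n^{-1/(3d+2)}$ with a small enough constant and $1/h$ an integer. The laws of all $n$ reports are then within $1/2$ in total variation.

Apply the argument of (12) with $\varphi_u=(s/2-\|\cdot-x_{u,0}\|_2)_+$. Each of the $h^{-d}$ cells contributes $\Omega(h^{d+1})$, so the error is $\Omega(h)$. □
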